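# Tight inapproximability bounds for minimax integer programs and for directed routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a fractional solution of value $C$ to a minimax integer program with $m$ rows, randomized rounding exceeds $C$ by the Chernoff deviation for failure probability $1/m$. For fixed $\epsilon>0$ and integral $1\le C\le m^{1-\epsilon}$, we determine to within a factor $1\pm\epsilon$ the least excess that can be guaranteed in polynomial time. It is the Chernoff deviation for failure probability $C/m$. The lower bound holds even when an *integral* solution of value $C$ is promised. It assumes $P\ne NP$ if $C$ is at most a small power of $m$. For larger $C$ it assumes $NP\not\subseteq BPP$, and the matching algorithm is randomized. In particular, approximation within $(1-\epsilon)\ln m/\ln\ln m$ is NP-hard, and the NC algorithm of Alon & Srinivasan has the best possible leading constant among polynomial-time algorithms unless $P=NP$. We also show that minimizing congestion in a directed acyclic graph with $m$ edges, with all paths allowed, is NP-hard to approximate within $c\log m/\log\log m$ for some constant $c>0$. This was known only under a stronger assumption on randomized superpolynomial time.

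**Keywords.** Integer programming, randomized rounding, hardness of approximation, derandomization, congestion minimization, discrepancy.

## 1 Introduction

Randomized rounding solves the linear relaxation of an integer program and reads the solution as a list of probabilities (Raghavan & Thompson [20]). Its guarantee comes from a tail bound and a union bound. Much later work reproduces this guarantee with fewer resources: deterministically (Raghavan [19]), in NC (Alon & Srinivasan [1]), and, up to constant factors, in NC with near-linear work (Ghaffari & Grunau [12]). We ask here whether it is the right guarantee to aim for, or whether some other efficient algorithm does better.

We write $[k]$ for $\{1,\ldots,k\}$.

**Definition 1** *A minimax integer program (MIP) consists of a matrix $A\in[0,1]^{m\times N}$ whose columns are partitioned into groups. A fractional solution is a vector $x\ge0$ whose entries sum to one on each group. It is integral if $x\in\{0,1\}^N$. The load of row $r$ is $(Ax)_r$, and the value of $x$ is its largest load. We seek an integral solution of least value.*

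The standard example is global routing. Each group is a list of permitted paths for one pair of terminals, each row is an edge, and the value is the congestion.

Let $\psi(\delta)=(1+\delta)\ln(1+\delta)-\delta$, and let $\Delta(C,L)$ be the positive solution of

$$C\,\psi(\Delta/C)=L .$$

From a fractional solution of value at most $C$, the algorithm of [19] finds an integral solution of value at most $C+\Delta(C,\ln 2m)$. The NC algorithm of [1] achieves this to within a factor $1+o(1)$ when $C=O(\log m)$.

We show that for integral $1\le C\le m^{1-\epsilon}$, the threshold of approximability is

$$C+(1\pm\epsilon)\,\Delta\bigl(C,\ln(m/C)\bigr). \tag{1}$$

The upper value is attainable in randomized polynomial time. The lower value is hard to attain even if $A$ is a 0-1 matrix and an integral solution of value $C$ exists. This is NP-hardness for $C\le m^{\gamma}$, where $\gamma=\gamma(\epsilon)>0$, and NP-hardness under randomized reductions in the rest of the range. To first order, (1) reads as follows.

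| load | threshold |
|---|---|
| $C=o(\log m)$ | $\ln m/\ln((\ln m)/C)$ |
| $C\sim\alpha\ln m$ | $(1+\delta)C$, where $\psi(\delta)=1/\alpha$ |
| $\omega(\log m)\le C\le m^{1-\epsilon}$ | $C+\sqrt{2C\ln(m/C)}$ |

So, unless $P=NP$, randomized rounding has the optimal excess, leading constant included, whenever $C=m^{o(1)}$. For polynomially large $C$ its guarantee is not optimal, and we improve it.

Earlier lower bounds are of two kinds. Integrality gaps of order $\log m/\log\log m$ (Leighton, Rao & Srinivasan [16]; see also Doerr [10]) restrict only algorithms that are compared with the linear relaxation. Computational hardness has come mainly from *directed congestion minimization*, in which a pair of terminals may use any directed path. Following Chuzhoy & Naor [7] and Andrews & Zhang [2], Chuzhoy, Guruswami, Khanna & Talwar [6] proved a bound of $\Omega(\log m/\log\log m)$ for that problem, assuming that NP has no randomized algorithms of time $n^{O(\log\log n)}$. Their construction also applies to MIPs. Related bounds are known for vector scheduling (Sandeep [22]) and discrepancy (Charikar, Newman & Nikolov [5]). As far as we know, the leading constant in (1) had not been determined. For matrices with sparse columns, better upper bounds hold (Srinivasan [23]).

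Our second result concerns directed congestion minimization itself. We show that it is NP-hard to distinguish acyclic instances having edge-disjoint paths from those that force congestion $\Omega(\log m/\log\log m)$. Thus the routing algorithm of [20] is optimal up to a constant factor if $P\neq NP$, which is the weakest possible assumption. This does not follow from the result on MIPs, because paths that share an edge can exchange their continuations. The main work is to prevent such exchanges while replacing the random graph of [6] by an explicit one. We do not determine the leading constant for this problem.

Section 3 gives the algorithm, Section 4 the lower bound for MIPs, and Section 5 the lower bound for routing. The three sections can be read independently.

## 2 Preliminaries

**Notation.** The parameter $\epsilon\in(0,1)$ is fixed, and instance sizes are sufficiently large. We write $\mathrm{Po}(\mu)$ for a Poisson variable of mean $\mu$. Our $\tau$-wise independent families are the polynomials of degree less than $\tau$ over a finite field. By Chebyshev's inequality, if $M$ pairwise independent events each have probability at least $p$, then the probability that none occurs is at most $1/(Mp)$.

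The next statements follow directly from the definition of $\Delta$.

**Fact 1** *(a) $\Delta$ is increasing in both arguments, and $\Delta(\theta C,\theta L)=\theta\Delta(C,L)$. Hence $\Delta(C,\theta L)\ge\theta\Delta(C,L)$ for $\theta\le1$.*

*(b) $\Delta(C,L)\ge\sqrt{2CL}$. The ratio of the two sides tends to one as $C/L\to\infty$, and is bounded when $C/L$ is bounded below.*

*(c) The number $t=C+\Delta(C,L)$ satisfies $t\ln(t/C)-t+C=L$, and $t/C\to\infty$ as $C/L\to0$.*

We use three published theorems. The first is the sharp analysis by Harshaw, Sävje, Spielman & Zhang of the Gram–Schmidt walk of Bansal, Dadush, Garg & Lovett [3].

**Theorem 1 ([13])** *Given vectors $b_1,\ldots,b_n$ of Euclidean norm at most one, one can sample signs $z_p\in\{-1,1\}$ in polynomial time so that $E\exp\langle v,\sum_p z_pb_p\rangle\le\exp(\|v\|^2/2)$ for every $v$.*

A *label cover* instance of size $n$ is a bipartite multigraph $(V,W,E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$, where $|E|,|\Sigma|\le n$. Its value is the maximum, over labelings $\sigma$, of the fraction of edges $e=(v,w)$ with $\pi_e(\sigma(v))=\sigma(w)$.

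**Theorem 2 (Dinur & Steurer [9])** *For every constant $c$, it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $(\log n)^{-c}$.*

For routing we need a small alphabet, but can afford constraints on more than two variables. The next statement is the theorem of Dinur, Fischer, Kindler, Raz & Safra, specialized to polylogarithmic alphabets; see also Raz & Safra [21].

**Theorem 3 ([8])** *There is an integer $r$ such that the following is NP-hard for every constant $c$. Given $n$ constraints, each on at most $r$ variables over an alphabet of size $(\log n)^{O(1)}$, distinguish satisfiable systems from those in which no assignment satisfies more than a $(\log n)^{-c}$ fraction of the constraints.*

## 3 Rounding the LP relaxation

Suppose that an MIP has a fractional solution of value at most $C$, where $1\le C\le m^{1-\epsilon}$. Put $L=\ln(m/C)$. If $C\le m^{\epsilon/3}$, then $\Delta(C,\ln2m)\le(1+\epsilon)\Delta(C,L)$ by Fact 1(a), and we use [19]. So assume that $C>m^{\epsilon/3}$.

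We round one binary digit at a time, as in Beck & Spencer [4]. As in Lovett & Meka [17], rows that have moved too far are then held nearly still. The saving comes from the fact that almost $C$ rows can be held at negligible cost.

A vertex of the polytope of fractional solutions of value at most $C$ has at most $2m$ fractional entries. Round these to multiples of $2^{-s_0}$, where $s_0=\lceil\log_2 2m\rceil$, preserving the group sums. Each load changes by at most $1$.

There are now stages $s=s_0,\ldots,1$. At the start of stage $s$, all entries are multiples of $2^{-s}$. Each group contains an even number of odd multiples, and we pair these up. For a pair $p=(j,j')$ we will choose a sign $z_p$, add $z_p2^{-s}$ to $x_j$, and subtract it from $x_{j'}$. Row $r$ changes by $z_pc_{rp}$, where $c_{rp}=2^{-s}(A_{rj}-A_{rj'})$. Paired entries are at least $2^{-s}$, and $(a-a')^2\le a+a'$ on $[0,1]$. So at the start of the stage,

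$$\sum_p c_{rp}^2\le 2^{-s}(Ax)_r. \tag{2}$$

Set

$$\delta=\epsilon/8,\qquad T=\lceil\ln^2m\rceil,\qquad k=C/\ln^8m,\qquad \lambda=(1+\epsilon/2)\sqrt{2CL}.$$

We assign the pairs of each stage independently to $T$ random batches, and sign one batch at a time. A row becomes permanently *protected* once the sum of its increments exceeds $\lambda$. We abort if more than $k$ rows are protected, or if some load exceeds $(1+\delta)C$.

To sign a batch, apply Theorem 1 to the vectors

$$b_p=\Bigl(\sqrt{1-\delta}\,e_p,\ \sqrt{\delta/k}\,(c_{rp})_{r\text{ protected}}\Bigr),$$

where the $e_p$ are orthonormal. These have norm at most one. Conditional on the past, the increment $Y$ of row $r$ satisfies, for all real $\theta$,

$$Ee^{\theta Y}\le\exp\Bigl(\frac{\theta^2\sum_{p\in\text{batch}}c_{rp}^2}{2(1-\delta)}\Bigr),\qquad\text{and}\qquad Ee^{\theta Y}\le\exp\Bigl(\frac{\theta^2k}{2\delta}\Bigr)\ \text{ if $r$ is protected.} \tag{3}$$

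By (2), the sum of $c_{rp}^2$ over all pairs signed before we finish or abort is at most $(1+\delta)C$. By the maximal inequality for the exponential supermartingale, row $r$ becomes protected with probability at most

$$\exp\Bigl(-\frac{(1-\delta)\lambda^2}{2(1+\delta)C}\Bigr)\le e^{-(1+\epsilon/2)L}.$$

The expected number of protected rows is thus at most $Cm^{-\epsilon^2/2}=o(k)$. So the first kind of abort has probability $o(1)$.

By (2) and the Chernoff bound, with probability $1-o(1)$ every batch has $\sum_pc_{rp}^2\le2C/T$ for every $r$. By (3), with probability $1-o(1)$, every increment is then $O(\sqrt{(C/T)\ln m})=o(\sqrt C)$, and every increment of a protected row is $O(\sqrt{k\ln m})$. There are $O(\ln^3m)$ batches, so the latter increments total $o(\sqrt C)$.

Hence all loads remain below $C+\lambda+o(\sqrt C)$. As $\lambda=o(C)$, the second kind of abort does not occur. Together with Fact 1(b), this gives

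**Theorem 4** *Fix $\epsilon\in(0,1)$ and let $m$ be large. If an MIP with $m$ rows has a fractional solution of value at most $C$, where $1\le C\le m^{1-\epsilon}$, then an integral solution of value at most $C+(1+\epsilon)\Delta(C,\ln(m/C))$ can be found in randomized polynomial time.*

## 4 Hardness of approximating minimax integer programs

We first isolate a combinatorial problem. It plays the role that partition systems play in Feige's threshold for set cover [11].

**The disagreement detection problem.** There are $K$ *teams*, each of $q$ players. An *array* gives player $i$ of team $g$ a label $c_{g,i}\in\Sigma$. A team is *scattered* if its $q$ labels are distinct, and the array is *$\eta$-scattered* if all but at most $\eta K$ teams are scattered. A *$C$-test* is a function $F:[K]\times[q]\times\Sigma\to\{0,1\}$ such that

$$\sum_{g,i}F(g,i,c)\le C\quad\text{for every }c\in\Sigma .$$

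Its *score* on an array is $\sum_{g,i}F(g,i,c_{g,i})$. Constant arrays always score at most $C$. We want a short list of tests such that every $\eta$-scattered array has a high score on one of them.

**Lemma 1** *For every $\epsilon\in(0,1)$ there are $\eta>0$ and $a,L_1\ge1$ with the following property. Given an integer $C\ge1$, a number $L\ge L_1$ and an alphabet $\Sigma$, one can choose $K\le C+L$, $q\le aL$, and a set of at most $(CL|\Sigma|)^a$ seeds such that:*

*(i) each seed specifies at most $e^L$ $C$-tests, computable in time polynomial in $e^L$, $C$ and $|\Sigma|$;*

*(ii) for every $\eta$-scattered array, at least half of the seeds specify a test of score at least $C+(1-\epsilon)\Delta(C,L)$.*

PROOF. In both cases below, the list is a product of small lists that depend on a common seed. Naor, Schulman & Srinivasan [18] used products of this kind to construct partition systems. Put $\kappa=\epsilon/8$, and let $\beta>0$ be sufficiently small in terms of $\kappa$.

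*Case 1: $C\le\beta L$.* Let $t=C+\Delta(C,L)$. By Fact 1(c), we may assume that $t/C$ exceeds any given function of $\kappa$. Put

$$K=\lceil(1-\kappa)t\rceil,\qquad q=\lceil 2K/(\kappa C)\rceil .$$

Then $C\le K\le t\le L$ and $q\le 3t/(\kappa C)$. Moreover,

$$K\ln q\le(1-\kappa/2)\,t\,\bigl(\ln(t/C)+\ln(3/\kappa)\bigr)\le t(\ln(t/C)-1)\le L .$$

Take a prime $P$ between $\max(K,|\Sigma|)$ and twice this number, and regard $\Sigma$ as a subset of $\mathbb Z_P$. Lay $K$ intervals $I_1,\ldots,I_K$ of length $\lfloor CP/K\rfloor$ end to end around $\mathbb Z_P$. Each residue lies in at most $C$ of them, and each has density at least $C/(2K)$.

A seed is an affine map $h$ on $\mathbb Z_P$. For every $(i_1,\ldots,i_K)\in[q]^K$, it specifies the test with $F(g,i,c)=1$ exactly when $i=i_g$ and $h(c)\in I_g$. These are $q^K\le e^L$ $C$-tests.

For a scattered team $g$, the probability that none of its labels is mapped into $I_g$ is at most $2K/(qC)\le\kappa$. For at least half of the seeds, this happens to at most $2\kappa K$ scattered teams. Choose a successful player in each of the other scattered teams. If $\eta\le\kappa$, the score is at least

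$$(1-3\kappa)K\ge(1-4\kappa)t\ge C+(1-8\kappa)\Delta(C,L),$$

where the last step uses $t\le2\Delta(C,L)$.

*Case 2: $C>\beta L$.* We first prove a claim about a single block of teams.

*Claim.* For every sufficiently large constant $L_0$, there are a power of two $q$, an integer $\tau$, and $\eta_0\in(0,1)$ as follows. Take any $\eta_0$-scattered array with $\nu\ge\beta L_0/2$ teams. Let $h:[\nu]\times\Sigma\to[q]$ be uniform and $\tau$-wise independent, and let $Y$ count the players $(g,i)$ with $h(g,c_{g,i})=i$. Then

$$\Pr\bigl(Y>\nu+(1-2\kappa)\Delta(\nu,L_0)\bigr)\ge e^{-(1-\kappa/2)L_0}. \tag{4}$$

Consider first $\mathrm{Po}(\nu)$ in place of $Y$. Put $L'=(1-\kappa)L_0$, $x=\nu+\Delta(\nu,L')$ and $\theta=\ln(x/\nu)$. For every $j\ge0$,

$$\Pr(\mathrm{Po}(\nu)=j)=e^{-L'-\theta(j-x)}\Pr(\mathrm{Po}(x)=j).$$

Summing over $|j-x|<2\sqrt x$ and using Chebyshev's inequality, we get

$$\Pr\bigl(\mathrm{Po}(\nu)>x-2\sqrt x\bigr)\ge\tfrac34e^{-L'-2\theta\sqrt x}.$$

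By Fact 1(b), $x=O_\beta(\nu)$ and $\theta\sqrt x=O_\beta(\sqrt{L_0})$. For large $L_0$ we also have $2\sqrt x\le\kappa\Delta(\nu,L_0)$, while $\Delta(\nu,L')\ge(1-\kappa)\Delta(\nu,L_0)$. So for large $L_0$, uniformly in $\nu$, the variable $\mathrm{Po}(\nu)$ satisfies (4) with twice the stated right side. Fix such an $L_0$.

Now $Y$ is a sum of $\tau$-wise independent indicators, one for each team and each label occurring in that team. Their means $p$ satisfy $\sum p=\nu$ and $\sum p^2\le\nu(1/q+\eta_0)$. An indicator of mean $p$ has $j$th cumulant $p+O_j(p^2)$. Hence, for $j\le\tau$, the $j$th cumulant of $Y$ is $\nu(1+O_j(1/q+\eta_0))$. All cumulants of $\mathrm{Po}(\nu)$ equal $\nu$.

Suppose that the claim is false. Take a sequence of counterexamples with $q,\tau\to\infty$ and $\eta_0\to0$, along which $\nu$ is either constant or tends to infinity. By the method of moments, $(Y-\nu)/\sqrt\nu$ and $(\mathrm{Po}(\nu)-\nu)/\sqrt\nu$ have the same limit law.

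- If $\nu$ is constant, the event in (4) is given by a fixed open half-line.
- If $\nu\to\infty$, the limit law is normal and $\Delta(\nu,L_0)/\sqrt\nu\to\sqrt{2L_0}$.

In either case, the left side of (4) has lower limit at least twice the right side. This contradiction proves the claim.

Choose $L_0\ge1/(\beta\kappa)$ large enough for the claim, and so that $M=\lfloor e^{L_0}\rfloor-1$ satisfies $Me^{-(1-\kappa/2)L_0}\ge1/\kappa$. Set

$$L_1=L_0/\kappa,\qquad \eta=\kappa\eta_0/2,\qquad K=C,\qquad B=\lfloor L/L_0\rfloor,\qquad \nu=\lfloor C/B\rfloor .$$

Then $\nu\ge\beta L_0/2$, $\nu B\ge(1-\kappa)C$ and $L_0B\ge(1-\kappa)L$. Form $B$ blocks of $\nu$ teams each.

A seed specifies $M$ pairwise independent members $h_1,\ldots,h_M$ of a $\tau$-wise independent family as in the claim. Concretely, take $f+\mu f'$ for $M$ distinct scalars $\mu$, where $f,f'$ are random polynomials of degree less than $\tau$ over a binary field of size $O(\nu|\Sigma|)$. The number of seeds is $(C|\Sigma|)^{O(1)}$.

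A test makes one of $M+1$ choices for each block. It either picks some $h_\mu$ and sets $F(g,i,c)=1$ exactly when $h_\mu(g,c)=i$, or it is *neutral* and sets $F(g,i,c)=1$ exactly when $i=1$. Teams outside the blocks are always neutral. For each label, each team has exactly one nonzero entry, so these are $C$-tests. There are at most $e^{L_0B}\le e^L$ of them. A neutral team scores exactly $1$ on every array.

In an $\eta$-scattered array, all but at most $\kappa B$ blocks are $\eta_0$-scattered. For such a block, the probability that no $h_\mu$ realizes the event in (4) is at most $\kappa$. So for at least half of the seeds, at least $(1-3\kappa)B$ blocks have a successful $h_\mu$. Use these, and make the other blocks neutral. By Fact 1(a), the score exceeds $C$ by at least

$$(1-3\kappa)(1-2\kappa)\Delta(\nu B,L_0B)\ge(1-6\kappa)\Delta(C,L). \qquad\square$$

We now reduce from Theorem 2 with $c=3$. Let $C(\cdot)$ be a given load function. For an instance of size $n$, put $m=n^b$ for a large integer constant $b$, and let $C=C(m)$. Apply Lemma 1 with $\epsilon/2$ in place of $\epsilon$, and with

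$$L=(1-\epsilon/2)\ln(m/C).$$

Note that $q=O(\log n)$.

Take a prime $P\in[n,2n]$. A *star* is specified by an edge, with endpoint $w\in W$ say, and an affine map $f$ on $\mathbb Z_P$. For $i\in[q]$, its $i$th edge $e_i=(v_i,w)$ is the edge at $w$ numbered $f(i)\bmod\deg w$. There are at most $4n^3$ stars. In a random star, given $w$, the $e_i$ are pairwise independent, and each takes any one value with probability at most $2/\deg w$.

The MIP has a group for each $(v,g,i)\in V\times[K]\times[q]$, with one column for each label. It has a row for each star and each test $F$ that we retain. In column $\sigma$ of the group $(v_i,g,i)$, this row has the entry $F(g,i,\pi_{e_i}(\sigma))$. Its other entries are zero.

An integral solution is a collection of labelings $\sigma_{g,i}:V\to\Sigma$. The load of a row is the score of its test on the array

$$c_{g,i}=\pi_{e_i}(\sigma_{g,i}(v_i)).$$

If the label cover instance has value $1$, use a satisfying labeling for every $(g,i)$. All the arrays are then constant, so the solution has value at most $C$.

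Suppose instead that the value is at most $(\log n)^{-3}$, and fix any integral solution. Fix $g$ and $i\ne i'$. Let $p_{w,c}$ and $p'_{w,c}$ be the fractions of edges at $w$ that project $\sigma_{g,i}$ and $\sigma_{g,i'}$, respectively, to $c$. For a random star,

$$\Pr(c_{g,i}=c_{g,i'})\le4E_w\sum_cp_{w,c}\,p'_{w,c}\le4E_w\max_cp_{w,c}\le4(\log n)^{-3}.$$

The last step holds because we may label each $w$ by its most frequent projection. The expected fraction of teams that are not scattered is therefore at most $2q^2(\log n)^{-3}\le\eta$. Hence some star has an $\eta$-scattered array. If we have retained a seed that is good for this array, then by Fact 1(a) some load is at least

$$C+(1-\epsilon/2)\Delta(C,L)\ge C+(1-\epsilon)\Delta(C,\ln(m/C)).$$

It remains to choose the seeds and count the rows. If $C\le m^{\epsilon/(4a)}$, retain all seeds. For large $b$, the number of rows is at most

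$$4n^3(CLn)^am^{1-\epsilon/2}\le m .$$

If we know only that $C\le m^{1-\epsilon}$, retain $\lceil Kq\log_2n\rceil+1$ independent random seeds. There are at most $n^{Kq}$ arrays, so with probability at least $1/2$ every $\eta$-scattered array has a good seed. Since $Ce^L\le m^{1-\epsilon^2/2}$, there are again at most $m$ rows for large $b$.

In both cases we add zero rows to reach exactly $m$. We have proved

**Theorem 5** *Fix $\epsilon\in(0,1)$, and let $C=C(m)$ be a positive integer computable in time polynomial in $m$. Consider distinguishing MIPs with $m$ rows and a 0-1 matrix whose integral optimum is at most $C$ from those whose integral optimum is at least*

$$C+(1-\epsilon)\Delta(C,\ln(m/C)).$$

*(a) There is $\gamma=\gamma(\epsilon)>0$ such that this is NP-hard if $C\le m^\gamma$.*

*(b) It is NP-hard under randomized polynomial-time reductions if $C\le m^{1-\epsilon}$.*

For $C=O(\log m)$, part (a) shows that the guarantee of the NC algorithm of [1] cannot be lowered by any fixed factor in polynomial time, unless $P=NP$. The same obstacle is present in routing on gate arrays.

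**Corollary 1** *For every fixed $\epsilon>0$, global routing with given lists of paths, in a rectangular grid with $m$ edges, is NP-hard to approximate within $(1-\epsilon)\ln m/\ln\ln m$.*

PROOF. Take the MIP above with $C=1$ and with $\epsilon/2$ in place of $\epsilon$. It has $m_0=n^b$ rows and $N\le n^3$ columns. Number the columns so that each group is consecutive.

Use horizontal lines $0,\ldots,N$, and give each row $r$ a strip of $2N$ vertical lines. The path for column $j$ runs along line $j$. If $A_{rj}=1$, it makes a detour in strip $r$: it takes vertical $j$ to line $0$, follows line $0$ to vertical $N+j$, and returns to line $j$. Two further vertical lines, at the ends of the grid, join the paths of each group to a common pair of terminals on the first line of that group.

The middle edge of line $0$ in strip $r$ carries the load of row $r$. No other edge of that line in the strip carries more, and every remaining edge carries at most one chosen path. The grid has $O(m_0n^6)$ edges, and $\Delta(1,L)\sim L/\ln L$. Taking $b$ large completes the proof. $\square$

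## 5 Hardness of routing in directed graphs

We now drop the lists of paths. The input is a directed graph with source-sink pairs, called *commodities*, and each commodity may use any directed path.

We place a tree at each point of a three-dimensional box. Commodities travel along lines of the box, and those of class $j$ use the nodes at depth $j$ of the trees. The directions of the lines are in convex position, which prevents a path from changing class. This device appears in Hesse [14], and a form of it is used in [6]. A linear order prevents a path from changing commodity within its class.

The remaining difficulty is that different nodes of a tree are served by different commodities. The labels chosen near the root could steer the load towards commodities that avoid adding to it. We prevent this by shifting the addresses of the nodes. The analysis needs the shifts to look random to only two lines at a time, so an explicit function suffices.

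We reduce from Theorem 3 with $c=r+1$, and call the second alternative in that theorem the *negative case*. Put $k=\lfloor\log n/\log\log n\rfloor$, so that $(\log n)^{O(k)}=n^{O(1)}$. We may assume that each constraint is satisfiable. Its *labels* are its satisfying assignments, numbered by $[J]$ with repetitions if necessary, where $J=(\log n)^{O(1)}$. A *labeling* chooses a label for every constraint.

A *list* $\Lambda$ is a variable $w$ together with a sequence of constraints containing $w$. For a labeling $\sigma$, let $\mathrm{sp}(\sigma,\Lambda)$ be the minimum, over sets $H$ of at most $k$ values, of the fraction of entries of $\Lambda$ whose label gives $w$ a value outside $H$.

**Lemma 2** *One can construct in polynomial time at most $rn$ lists, of a common length $d=(\log n)^{O(1)}$ which is a power of two, such that in the negative case $E_\Lambda\,\mathrm{sp}(\sigma,\Lambda)\ge1/(4r)$ for every labeling $\sigma$.*

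PROOF. Put $\theta=1/(32r^2k)$. On the occurrences of each variable, place a $d$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\sqrt\theta$. Powers of constant-degree expanders give this with $d=\theta^{-O(1)}$ a power of two [15]. The lists are the neighborhoods of all occurrences.

Let $\mu_{w,c}$ be the fraction of occurrences of $w$ to which $\sigma$ gives the value $c$. Call $c$ *rare* for $w$ if $\mu_{w,c}\le\theta$. At least half of the constraints give some variable a rare value. Otherwise, choosing for each variable a random value that is not rare, where one exists, would satisfy an expected fraction at least $\theta^r/2>(\log n)^{-r-1}$ of the constraints. So at least a $1/(2r)$ fraction of all occurrences have rare values.

Let $p_c$ be the frequency of $c$ in a random list. A random entry of a random list is a uniform occurrence, so $E\sum_{c\text{ rare}}p_c\ge1/(2r)$. The eigenvalue bound gives

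$$E\sum_{c\text{ rare}}p_c^2\le E_w\sum_{c\text{ rare}}(\mu_{w,c}^2+\theta\mu_{w,c})\le2\theta .$$

Any $k$ rare values have total frequency at most $(k\sum_{c\text{ rare}}p_c^2)^{1/2}$. Hence $E\,\mathrm{sp}\ge1/(2r)-\sqrt{2k\theta}=1/(4r)$. $\square$

**Seeds and trees.** Put $\xi=k^{-2}$ and $\tau=16k$, and let $R$ be the least power of two that is at least $J/\xi$. Choose an integer $S=(\log n)^{O(1)}$ larger than $(\tau/\xi)^4$, than $R+J$, and than the alphabet size. Let $\mathcal D=[S]\times[R+J]$.

A *seed* consists of a list $\Lambda$, with variable $w$, and a point of a sample space for $\tau$-wise independent pairs $(v_s,\rho_s)$, $s\in[S]$. Each pair is uniform over the entries $v_s$ of $\Lambda$ and the shifts $\rho_s\in[R]$. The set $\Omega$ of seeds has size at most $rn(2SdR)^\tau=n^{O(1)}$.

A seed determines a complete tree of depth $k$. The children of a node are indexed by $(s,a)\in[S]\times[J]$, in lexicographic order.

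- The *address* of the root is empty. The address of a child $(s,a)$ is that of its parent, followed by the digit $(s,\rho_s+a)\in\mathcal D$.
- The *value* of this child is the value that label $a$ of $v_s$ gives to $w$.
- A node other than the root is *active* if no proper ancestor has the same value.

At each depth, addresses increase lexicographically from left to right.

The *spine* of the tree is a directed path. It has one edge for each leaf, in left-to-right order, and a further edge between any two consecutive leaf edges. The *segment* of a node runs from the tail of its first leaf edge to the head of its last. Segments of distinct nodes at the same depth are vertex-disjoint.

**Placing the trees.** Let $Q>|\Omega|$ be an odd prime and $Z$ an integer, both to be chosen. Number the seeds from $0$. At each point $y\in[Z]^3$ we place a spine for the seed

$$\omega(y)=\bigl\lfloor|\Omega|\,(y_1^2\bmod Q)/Q\bigr\rfloor .$$

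For $j\in[k]$, let $u_j=(1,j,j^2)$. A *$j$-line* is a nonempty set of the form $(y+\mathbb Zu_j)\cap[Z]^3$, ordered by the first coordinate.

**Lemma 3** *Let $f,g:[Z]^3\to[-1,1]$ and $U\ge1$. Suppose that $f$ changes value at most $U$ times along each $i$-line, and $g$ at most $U$ times along each $j$-line. Then for every $\omega_0\in\Omega$ and uniform $y$,*

$$\Bigl|E_y\,f(y)g(y)\bigl(\mathbf 1[\omega(y)=\omega_0]-1/|\Omega|\bigr)\Bigr|\le\delta,\qquad\text{where }\ \delta=O\Bigl(\frac{\log Q}{\sqrt Q}+\frac{k^2QU}{Z}\Bigr).$$

PROOF. The last factor is $\chi(y_1)$, where $\chi(x)=\mathbf 1_I(x^2)-1/|\Omega|$ on $\mathbb Z_Q$, and $I$ is an interval whose density is within $1/Q$ of $1/|\Omega|$. The Fourier coefficients of $\mathbf 1_I$ have absolute sum $O(\log Q)$. For $\zeta\ne0$, all Fourier coefficients of $x\mapsto\exp(2\pi\sqrt{-1}\,\zeta x^2/Q)$ have modulus $Q^{-1/2}$. Hence $\max|\hat\chi|=O(Q^{-1/2}\log Q)$.

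Extend $f$ and $g$ by zero to $\mathbb Z^3$. In the sum $\sum_yf(y)g(y)\chi(y_1)$, translate $y$ by $\alpha u_i+\beta u_j$ and average over $0\le\alpha,\beta<Q$. At most $3k^2Z^2$ lines of each direction meet the box, so

$$\sum_y|f(y+\alpha u_i)-f(y)|=O(k^2QUZ^2),$$

and likewise for $g$ and $\beta u_j$. Up to this error, the sum equals

$$\sum_yE_{\alpha,\beta}\;f(y+\beta u_j)\,g(y+\alpha u_i)\,\chi(y_1+\alpha+\beta).$$

By Parseval's identity, the term for $y$ is at most

$$\max|\hat\chi|\cdot\bigl(E_\beta f(y+\beta u_j)^2\bigr)^{1/2}\bigl(E_\alpha g(y+\alpha u_i)^2\bigr)^{1/2}$$

in absolute value. By Cauchy–Schwarz, these bounds total at most $Z^3\max|\hat\chi|$. $\square$

We take $U=|\mathcal D|^kSnJ$. We choose $Q$ and then $Z$, both polynomial in $n$, so that

$$|\Omega|\,(SdJ)^\tau\,\delta\le(\tau^2/S)^{\tau/2}. \tag{5}$$

**Commodities and lanes.** There is a commodity $(j,\ell,P,s,v)$ for each *class* $j\in[k]$, $j$-line $\ell$, address $P\in\mathcal D^{j-1}$, index $s\in[S]$ and constraint $v$. It has its own source and sink, and a *lane* for each $a\in[J]$.

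At a point $y\in\ell$, this lane *owns* the child $(s,a)$ of the node with address $P$, provided that three conditions hold in the tree at $y$: a node with address $P$ exists, $v_s=v$, and the child is active. A lane owns at most one node at each point, and every active node has exactly one owner.

Each lane gets new edges, which lead from its source through the segments that it owns, in their order along $\ell$, to its sink. These edges enter a segment at its first vertex and leave it at its last. A lane that owns nothing is a single edge from source to sink. This completes the graph. It is acyclic and is built in deterministic polynomial time.

Suppose that the constraints have a satisfying assignment. Route each commodity along a lane whose label agrees with that assignment. Lane edges are not shared. Two segments at a point meet only if one node is an ancestor of the other. If both nodes are active, they give $w$ different values, so at most one of them is used. The paths are therefore edge-disjoint.

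**The form of an arbitrary routing.** Consider any path for a commodity $(j,\ell,P,s,v)$. The linear function $\phi(y)=j^2y_1-2jy_2+y_3$ satisfies $\phi(u_i)=(i-j)^2$. So $\phi$ is unchanged by spine edges and by lane edges of class $j$, and is increased by every other edge between two spines. The first and last spines on the path lie on $\ell$. Hence the path uses only lanes of class $j$ on $\ell$.

Order these lanes lexicographically by $(P,s,v,a)$. On each spine, their segments occur in this order. The path can therefore switch only to later lanes. It begins and ends in lanes of its own commodity, and these form an interval of the order. Thus it uses only its own lanes, with nondecreasing $a$.

Say that a lane edge *spans* the points of $\ell$ after its tail, up to and including its head. Here the source precedes all of $\ell$ and the sink follows it. Each $y\in\ell$ is spanned by exactly one edge of the path, and we call the index $a$ of that edge's lane the *label of the commodity at $y$*. If this lane owns a node at $y$, then the path enters the segment of that node. It cannot leave before the end, since no earlier vertex of the segment has an outgoing lane edge of class $j$. So:

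$(*)$ *If the lane given by a commodity's label at $y$ owns a node at $y$, then the commodity traverses the whole segment of that node.*

For $P\in\mathcal D^{j-1}$, let $\sigma^y_{P,s}(v)$ be the label at $y$ of the commodity $(j,\ell,P,s,v)$, where $\ell$ is the $j$-line through $y$. Each $\sigma^y_{P,s}$ is a labeling. The whole collection of these class-$j$ labelings changes at most $U$ times along a $j$-line.

**The negative case.** For a point $y$, a list $\Lambda$ and $P\in\mathcal D^{j-1}$, define

$$\Phi_j(P)=\frac1S\sum_s\mathrm{sp}(\sigma^y_{P,s},\Lambda).$$

For a shorter address $P$, let $\Phi_j(P)$ be the average over its extensions in $\mathcal D^{j-1}$. These numbers lie in $[0,1]$, and depend only on $\Lambda$ and the class-$j$ labelings at $y$. From now on, $\Lambda$ is the list of the seed under consideration.

If the seed were uniform and independent of $y$, Lemma 2 would give $E\,\Phi_j(\emptyset)\ge1/(4r)$. Summing Lemma 3 over $\omega_0$, we get for the actual seed $\omega(y)$ that

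$$E_y\,\Phi_j(\emptyset)\ge1/(4r)-|\Omega|\delta=1/(4r)-o(1). \tag{6}$$

Write $a_{P,s}=\sigma^y_{P,s}(v_s)$. Call $y$ *good* if, for the seed $\omega(y)$, both of the following hold.

(G1) For every $j$, every $P\in\mathcal D^{j-1}$ and every set $H$ of at most $k$ values, the fraction of $s$ for which label $a_{P,s}$ of $v_s$ gives $w$ a value outside $H$ is at least $\Phi_j(P)-\xi$.

(G2) For every $i<j$ and every $P\in\mathcal D^{i-1}$,

$$\frac1S\sum_s\Phi_j\bigl(P,(s,\rho_s+a_{P,s})\bigr)\ge\Phi_j(P)-2\xi .$$

We show that almost every point is good. Fix one of these inequalities, and first let the seed $\omega$ be uniform and independent of $y$. Given $y$ and $\Lambda$, the left side is an average of $S$ variables in $[0,1]$ that are $\tau$-wise independent. In (G1), its conditional mean is at least $\Phi_j(P)$. In (G2), its conditional mean is at least $\Phi_j(P)-\xi$, because $\rho_s+a$ is within statistical distance $J/R\le\xi$ of uniform on $[R+J]$ for every $a$.

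Let $X(y,\omega)$ be the left side minus this conditional mean. In the expansion of $X^\tau$, only terms with at most $\tau/2$ distinct indices $s$ have nonzero expectation. Hence

$$E_{y,\omega}\,X(y,\omega)^\tau\le(\tau^2/S)^{\tau/2}.$$

For each fixed $\omega$, we can write $X$ as a sum of $SdJ$ products $f(y)g(y)$, one for each triple $(s,\text{entry }v\text{ of }\Lambda,a)$. Here $f(y)=\mathbf 1[\sigma^y_{P,s}(v)=a]$ and $|g|\le1$. The factor $g$ is constant in (G1), and depends only on the class-$j$ labelings in (G2). Therefore $X^\tau$ is a sum of $(SdJ)^\tau$ products to which Lemma 3 applies. Summing over the seeds and using (5),

$$E_y\,X(y,\omega(y))^\tau\le2(\tau^2/S)^{\tau/2}.$$

By Markov's inequality and the choice of $S$, our inequality fails for at most a $2S^{-\tau/4}=2S^{-4k}$ fraction of the points. There are at most $2k^2S^{3k}$ inequalities, so a $1-o(1)$ fraction of the points is good. By (6), some good point $y$ satisfies

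$$\sum_j\Phi_j(\emptyset)\ge k\bigl(1/(4r)-o(1)\bigr).$$

Descend randomly in the tree at this point. From the node with address $P$, choose $s$ uniformly and move to the child $(s,a_{P,s})$. Let $P_i$ be the address after $i$ steps. Repeated use of (G2) gives

$$E\,\Phi_j(P_{j-1})\ge\Phi_j(\emptyset)-2k\xi .$$

Apply (G1) with $H$ the set of values met so far. It shows that the node reached at step $j$ is active with probability at least $\Phi_j(\emptyset)-(2k+1)\xi$. Hence some descent meets at least $k/(5r)$ active nodes.

By $(*)$, the segments of these nodes are traversed by commodities of distinct classes. All these segments contain the edge of the leaf that we reach, so the congestion is at least $k/(5r)$. The graph has $m=n^{O(1)}$ edges, and we obtain

**Theorem 6** *There is a constant $c>0$ such that the following is NP-hard. Given a directed acyclic graph with $m$ edges and a set of source-sink pairs, distinguish instances that have an edge-disjoint routing from those in which every routing has congestion at least $c\log m/\log\log m$.*

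## 6 Conclusions and Open Problems

Theorems 4 and 5 locate the approximation threshold of minimax integer programs for integral loads up to $m^{1-\epsilon}$, under the assumptions stated there. Theorem 6 shows that $P\ne NP$ already fixes the order of the threshold for directed routing.

Three questions remain.

1. Theorem 5(b) uses a randomized reduction. A deterministic one would follow from a version of Lemma 1 whose number of seeds is nearly linear in $C$.
2. The constant in Theorem 6 is small, because the box multiplies the size of each tree by a large polynomial. Corollary 1 shows that the right constant is $1$ when the paths are listed. We do not know whether an algorithm can do better when all directed paths are allowed.
3. The argument of Section 5 depends on the directions of the edges. It gives no bound for undirected routing without lists.

## References

[1] N. Alon and A. Srinivasan. Improved parallel approximation of a class of integer programming problems. *Algorithmica*, 17:449–462, 1997.

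[2] M. Andrews and L. Zhang. Logarithmic hardness of the directed congestion minimization problem. In *Proc. ACM Symposium on Theory of Computing*, 2006.

[3] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. In *Proc. ACM Symposium on Theory of Computing*, 2018.

[4] J. Beck and J. Spencer. Integral approximation sequences. *Mathematical Programming*, 30:88–98, 1984.

[5] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *Proc. ACM/SIAM Symposium on Discrete Algorithms*, 2011.

[6] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. In *Proc. ACM Symposium on Theory of Computing*, 2007.

[7] J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. *Journal of the ACM*, 53:707–721, 2006.

[8] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: toward a polynomially-small error-probability. *Computational Complexity*, 20:413–504, 2011.

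[9] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. ACM Symposium on Theory of Computing*, 2014.

[10] B. Doerr. Improved approximation algorithms for the min-max selecting items problem. arXiv:1304.7403, 2013.

[11] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[12] M. Ghaffari and C. Grunau. Work-efficient parallel derandomization II: optimal concentrations via bootstrapping. arXiv:2311.13771, 2023.

[13] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2024.

[14] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *Proc. ACM/SIAM Symposium on Discrete Algorithms*, 2003.

[15] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561, 2006.

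[16] T. Leighton, S. Rao, and A. Srinivasan. Multicommodity flow and circuit switching. In *Proc. Hawaii International Conference on System Sciences*, 1998.

[17] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44:1573–1582, 2015.

[18] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *Proc. IEEE Symposium on Foundations of Computer Science*, 1995.

[19] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37:130–143, 1988.

[20] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

[21] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *Proc. ACM Symposium on Theory of Computing*, 1997.

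[22] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. In *Proc. IEEE Symposium on Foundations of Computer Science*, 2021.

[23] A. Srinivasan. An extension of the Lovász Local Lemma, and its applications to integer programming. *SIAM Journal on Computing*, 36:609–634, 2006.
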